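\documentclass[authoryear,preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newenvironment{proof}{\par\noindent{\it Proof:\quad}}{\hfill $\blacksquare$\par}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\begin{frontmatter}

\title{Tractable Criteria for Robust Optimization Cannot Adapt to Opportunities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many decision criteria have been proposed to make robust optimization less conservative while keeping its guarantees, its tractability and its modest need for information. This paper shows that these goals are incompatible unless NP $=$ RP. Take any continuous and monotone criterion that scores an action by the reward it guarantees at each level of opportunity. It can be optimized to every fixed accuracy in polynomial time, on linear programs with interval prices, if and only if every maximin action is always optimal for it. Under polyhedral uncertainty the same holds for criteria that also value best outcomes. When a nominal scenario is supplied, the tractable guarantee criteria are again characterized exactly, and each is solved by maximin over an uncertainty set shrunk toward that scenario. In particular, adjustable regret is tractable exactly when its parameter is nonpositive. For one-way trading with linear side constraints, the part of a fixed schedule's guarantee that can be recovered in polynomial time is found in closed form. It is the part that every feasible policy already delivers.
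\end{abstract}

\end{frontmatter}

\section{Introduction.}

In robust optimization (RO), an action is chosen against a set of scenarios that carry no probabilities, and a decision criterion is needed to compare actions. The standard choice is the maximin criterion of \citet{wald}. It needs only the uncertainty set, it guarantees a reward, and it turns a linear program with polyhedral uncertainty into another linear program \citep{soyster,bental}.

Its weakness is overconservatism, since an action earns no credit for doing well when a high reward is available. One remedy removes scenarios from the uncertainty set, as in \citet{bertsimas}. The other keeps the set and changes the criterion. Examples are minimax regret \citep{savage}, the criterion of \citet{hurwicz}, and the competitive ratio.

\citet{lan} states the aim of the second remedy clearly: a criterion should adapt to opportunities and still keep limited information, performance guarantees and tractability. For this purpose Lan proposes adjustable regret minimization (ARM), which compares the reward with $\beta$ times the ex post optimum. The same objective appears in \citet{averbakh} and \citet{anunrojwong}. Lan proves that ARM preserves convexity and selects $\beta$ by an optimal performance guarantee (OPG) at a representative opportunity. Lan also notes that the adversarial subproblem may be difficult, and conjectures that ARM is about as tractable as minimax regret.

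Complexity results in this area treat one criterion at a time. For linear programs with interval costs, \citet{lebedev} show that evaluating the maximum regret is strongly NP-hard. Hard evaluation does not preclude finding a good action, and the midpoint scenario gives a 2-approximation \citep{kz06,conde}. Recently, \citet{kz26} proved that finding an optimal action is strongly NP-hard, and ruled out factors below about $1.0287$ under the Unique Games Conjecture. Such results leave room for a better designed criterion. Axiomatic studies do treat whole families of criteria \citep{milnor,brafman}, but impose no bound on running time. The idea of using tractability as an axiom is taken from \citet{camara}, who applies it to expected utility.

This paper determines which criteria meet Lan's aim, and finds that none of them improves on maximin. The proof hides a good hedge inside a linear program, so that finding any appreciable part of it would solve a satisfiability problem. Under interval uncertainty, the midpoint approximation limits how much can be hidden in one problem. The construction therefore hides one half of a prescribed loss of guarantee. A tractable criterion must attach no value to this half, and repeating the argument shows that it attaches no value to opportunities at all.

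There are four contributions, whose hardness statements assume NP $\ne$ RP. (i) The tractable criteria based on guarantees are characterized, already for interval uncertainty. Without a nominal scenario, they are exactly those solved by every maximin action. (ii) With a nominal scenario, every tractable guarantee criterion is solved by shrinking the uncertainty set, so the second remedy reduces to the first. (iii) For polyhedral uncertainty, the characterization of maximin is extended to criteria that are not based on guarantees. (iv) For constrained one-way trading, an exact approximation threshold is obtained for every $\beta>0$ and for the competitive ratio.

Section \ref{sec:form} defines the criteria and their tractability, and Section \ref{sec:theory} proves the characterizations. Section \ref{sec:trade} treats one-way trading, and Section \ref{sec:conc} concludes. Two longer proofs are in the appendices.

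\section{Formulations.}\label{sec:form}

A {\em problem} consists of nonempty polytopes $X,\cU\subset\mathbb{R}^d$ of actions and scenarios, given by rational linear inequalities, with reward $r(x,\zeta)=\zeta^\top x$. It may include a rational nominal scenario $\zeta^0\in\cU$, such as an expert's forecast or the mean of a prior. This is a special case of the convex multi-stage model of \citet{lan}, so hardness carries over to that model.

The ex post optimum $r^*(\zeta)=\max_{x\in X}r(x,\zeta)$ measures the opportunity in $\zeta$. Let $r^*_-$ and $r^*_+$ be its minimum and maximum on $\cU$, and let $r^*_0=r^*(\zeta^0)$. The worst and nominal rewards of $x$ are
\[
w(x)=\min_{\zeta\in\cU}r(x,\zeta),\qquad \mu(x)=r(x,\zeta^0).
\]
By the minimax theorem, a maximin action has $w(x)=r^*_-$. By duality, a constraint $w(x)\ge a$ can be written in a linear program.

The {\em guarantee curve} of $x$ gives the reward it secures whenever the opportunity is at least $s$:
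\begin{equation}\label{eq:curve}
G_x(s)=\min\{r(x,\zeta):\zeta\in\cU,\ r^*(\zeta)\ge s\},\qquad s\in[r^*_-,r^*_+].
\end{equation}
It is nondecreasing, with $G_x(r^*_-)=w(x)$ and $G_x(s)\le s$. An action that is optimal in all scenarios has the curve $\iota(s)=s$. An action that secures no benefit from opportunities has a constant curve, which is identified with its value. The affine guarantees of \citet{lan} are lines below this curve, and the performance profiles of \citet{angelopoulos} are a related notion.

Fix rational numbers $\ell\le r^*_-\le r^*_0\le r^*_+$ with $r^*_-<r^*_+$, and put $\Delta=r^*_+-\ell$. Let $\cP_{\rm poly}$ be the class of problems with these values of $r^*_-,r^*_0,r^*_+$ and with all rewards at least $\ell$. Let $\cP_{\rm box}$ be the subclass in which $\cU$ is a product of intervals, possibly degenerate. The symbol $\cP$ stands for either class. All results hold for each choice of the four numbers, so criteria and algorithms may depend on them in any way. When no nominal scenario is supplied, $r^*_0$ and $\mu$ are dropped everywhere.

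A {\em guarantee criterion} is a real function $\Phi(G,\mu)$, defined for $\mu\le r^*_0$ and nondecreasing $G\le\iota$, that has two properties:
\begin{itemize}
\item {\em Monotonicity}: if $G\ge G'$ and $\mu\ge\mu'$, then $\Phi(G,\mu)\ge\Phi(G',\mu')$.
\item {\em Continuity}: if $G_n\to G$ pointwise and $\mu_n\to\mu$, then $\Phi(G_n,\mu_n)\to\Phi(G,\mu)$.
\end{itemize}
The score of $x$ is $\Phi(G_x,\mu(x))$, and higher scores are preferred. Neither convexity nor any invariance is assumed.

The definition covers the criteria studied by \citet{lan}. For $\beta\ge0$, ARM maximizes
\begin{equation}\label{eq:arm}
\min_{\zeta\in\cU}\{r(x,\zeta)-\beta r^*(\zeta)\}=\Phi_\beta(G_x),
\quad\text{where}\quad \Phi_\beta(G)=\inf_s\{G(s)-\beta s\}.
\end{equation}
Maximin is $\beta=0$ and minimax regret is $\beta=1$. When $\ell>0$, the competitive ratio is $\inf_sG(s)/s$. The OPG framework with representative opportunity $\ddot r\in(r^*_-,r^*_+)$ maximizes $\sup_{\beta\ge0}\{\beta\ddot r+\Phi_\beta(G)\}$. These are continuous because, for monotone curves, each infimum is approximated uniformly on a finite grid, and the supremum can be confined to bounded $\beta$. Other examples are $G(\ddot r)$, the integral of $G$ against a distribution of opportunities, and continuous increasing combinations of these scores with $\mu$.

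An {\em algorithm} means a randomized polynomial-time algorithm that always returns a feasible rational action. Feasibility is no restriction, as a late or infeasible answer can be replaced by any feasible one. A criterion is {\em tractable} on $\cP$ if, for each $\epsilon>0$, some algorithm returns an action whose score is within $\epsilon$ of the supremum, with probability at least $2/3$ on every problem in $\cP$. This is a weak requirement. The running time may depend arbitrarily on $\epsilon$, and no score has to be evaluated. It is assumed from now on that NP $\ne$ RP.

\section{Theoretical Analysis.}\label{sec:theory}

Two lemmas that hide an action in a polytope are given first. They are then applied to guarantee criteria and to more general criteria.

Call a Boolean formula in conjunctive normal form {\em unique} if it has exactly one satisfying assignment. Two published results are used. The first is the theorem of \citet{vv}.

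\begin{fact}\label{fact:vv}
Suppose a randomized polynomial-time procedure never accepts an unsatisfiable formula. Unless {\rm NP $=$ RP}, for every $\epsilon>0$ there is a unique formula that it accepts with probability less than $\epsilon$.
\end{fact}

The second is the existence of smooth and strong canonical probabilistically checkable proofs, established by \citet{paradise} following \citet{dgg}. It is stated here for satisfiability.

\begin{fact}\label{fact:pcp}
There are constants $q\ge1$ and $\alpha>0$ and a polynomial-time map from a formula $\varphi$ to a list of tests on strings in $\{0,1\}^N$ with the following properties. Each test reads a fixed set of at most $q$ positions, and each position is read by at most a fraction $q/N$ of the tests. If $\varphi$ is unsatisfiable, every string fails at least a fraction $\alpha$ of the tests. If $\varphi$ is unique, some string $\sigma$ passes all tests, and any string that differs from $\sigma$ in a fraction $f$ of positions fails at least a fraction $\alpha f$ of the tests.
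\end{fact}

\begin{lem}\label{lem:vertex}
For each $\epsilon>0$ there is a polynomial-time map from a formula $\varphi$ to a polytope $Y$ in a unit cube, with $0\in Y$, and a rational distribution $(\theta_A)$ on sets $A\subseteq\{1,\dots,N\}$ of bounded size. For each such $A$, a block $y_A$ of the coordinates of $y\in Y$ is indexed by $\{0,1\}^A$. All blocks have the same sum $|y|\le1$. Moreover:

i. If $\varphi$ is unsatisfiable, then $\sum_A\theta_A\sum_u y_A(u)^2\le\epsilon$ for all $y\in Y$.

ii. If $\varphi$ is unique, there are $\sigma\in\{0,1\}^N$ and $y^*\in Y$ such that each $y^*_A$ is the unit mass at the restriction $\sigma_A$, and
\[
\sum_A\theta_A\sum_{u\ne\sigma_A}y_A(u)^2\le\epsilon\qquad\text{for all }y\in Y.
\]
\end{lem}

The proof is in \ref{app:vertex}. It uses the relaxation of \citet{sa} and a conditioning argument in the spirit of \citet{brs}. The use of proof systems for hardness of quadratic objectives over polytopes goes back to \citet{br}. What matters here is part ii, which controls every point of $Y$ in the satisfiable case.

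The next lemma turns $Y$ into a set of ways to split one unit among many markets. For probability vectors $z,z'$ and $\beta>0$, write
\[
d_\beta(z,z')=\sum_\omega(\beta z_\omega-z'_\omega)_+ ,
\]
so that $d_1$ is the total variation distance.

\begin{lem}\label{lem:color}
Fix $\eta>0$ and rational probability vectors $b^0,b^1,b^2$ on three colors, with $b^0$ strictly positive. There is a polynomial-time map from a formula $\varphi$ to a finite set $\Omega$, a polytope $Q\subseteq[0,1]^n$ containing $0$, and a rational affine map $z(\cdot)$ from $Q$ to the probability vectors on $\Omega$. With $Z=z(Q)$ and $z^0=z(0)$:

i. If $\varphi$ is unsatisfiable, then $d_1(z,z^0)\le\eta$ for all $z\in Z$.

ii. If $\varphi$ is unique, there are a coloring of $\Omega$ and points $z^1,z^2\in Z$ such that $z^j$ gives mass $b^j_i$ to color $i$ for $j=0,1,2$, and
\[
d_\beta(z,z^2)\le\max_{j=0,1,2}d_\beta(b^j,b^2)+\beta\eta
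\qquad\text{for all }z\in Z,\ \beta>0.
\]
\end{lem}

\begin{proof}
Let $F=1/\min_ib^0_i$ and apply Lemma \ref{lem:vertex} with $\epsilon=(\eta/F)^2$. Let $\Omega$ consist of the pairs $(A,h)$ with $\theta_A>0$ and $h:\{0,1\}^A\to\{1,2,3\}$. It has polynomial size because $|A|$ is bounded. Put $z^0(A,h)=\theta_A\prod_ub^0_{h(u)}$. Under $z^0$ and given $A$, the values $h(u)$ are independent with distribution $b^0$.

Let $f_j(i)=b^j_i/b^0_i-1$. This function has mean zero under $b^0$ and satisfies $f_j\ge-1$ and $|f_j|\le F$. On $Q=\{(y^1,y^2)\in Y^2:|y^1|+|y^2|\le1\}$ define
\begin{equation}\label{eq:z}
z(A,h)=z^0(A,h)\Big[1+\sum_{j=1}^2\sum_uy^j_A(u)f_j(h(u))\Big].
\end{equation}
The bracket is nonnegative and has mean one, so $z$ is a probability vector.

Let $\tilde z=z^0$ if $\varphi$ is unsatisfiable. If $\varphi$ is unique, obtain $\tilde z$ by keeping only the terms with $u=\sigma_A$ in \eqref{eq:z}. In both cases $\tilde z$ is a probability vector. For fixed $j$ and $A$, the omitted terms are independent with mean zero. By Lemma \ref{lem:vertex}, their sum has second moment at most $F^2\epsilon=\eta^2$ under $z^0$, for each $j$. Hence $\|z-\tilde z\|_1\le2\eta$, that is, $d_1(z,\tilde z)\le\eta$. This proves i.

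For ii, give $(A,h)$ the color $\kappa=h(\sigma_A)$, which has distribution $b^0$ under $z^0$ given $A$. The points $(y^*,0)$ and $(0,y^*)$ of $Q$ yield $z^j=z^0b^j_\kappa/b^0_\kappa$ for $j=1,2$, with the required masses. In general $\tilde z=z^0b^A_\kappa/b^0_\kappa$, where
\[
b^A=b^0+\sum_{j=1}^2y^j_A(\sigma_A)(b^j-b^0)
\]
is a convex combination of $b^0,b^1,b^2$. Therefore
\[
d_\beta(z,z^2)\le d_\beta(\tilde z,z^2)+\beta d_1(z,\tilde z)
\le\sum_A\theta_Ad_\beta(b^A,b^2)+\beta\eta,
\]
and convexity of $d_\beta(\cdot,b^2)$ completes the proof.
\end{proof}

\subsection{Guarantee Criteria.}

A family of curves is needed to connect $G_x$ with the constant $w(x)$. For $\delta\in(0,1)$, let the action and the ex post optimum face scenarios that may differ in a share $\delta$:
\begin{equation}\label{eq:gdelta}
G^\delta_x(s)=\min_{\zeta_1,\zeta_2,\zeta_3\in\cU}
\big\{r(x,(1-\delta)\zeta_1+\delta\zeta_2):\ r^*((1-\delta)\zeta_1+\delta\zeta_3)\ge s\big\}.
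\end{equation}
This is nondecreasing in $s$ and continuous in $x$, and $w(x)\le G^\delta_x\le G_x$. At the two ends,
\begin{equation}\label{eq:ends}
\lim_{\delta\downarrow0}G^\delta_x(s)=G_x(s),\qquad G^\delta_x\le w(x)+(1-\delta)\Delta.
\end{equation}
The limit holds because, as $\delta\downarrow0$, any limit point of the minimizing $\zeta_1$ is feasible in \eqref{eq:curve}. For the inequality, let $\zeta_1=\zeta_3$ maximize $r^*$ and let $\zeta_2$ be the worst scenario for $x$.

\begin{thm}\label{thm:half}
Let $P\in\cP$ have action set $X$, let $\delta\in(0,1)$ be rational, and let $\epsilon>0$. For every algorithm there is a problem $P'\in\cP$ with these properties:

i. For each $x\in X$, some action of $P'$ has nominal reward $\mu(x)$ and a guarantee curve at least $G^{\delta/2}_x$.

ii. With probability at least $1-\epsilon$, there is an $x\in X$ such that the action returned on $P'$ has nominal reward $\mu(x)$ and a guarantee curve at most $G^\delta_x+\epsilon$.
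\end{thm}

\begin{proof}
Choose a rational $\eta>0$ with $2\eta<\delta$ and $3\eta\Delta\le\epsilon$. Apply Lemma \ref{lem:color} to a formula $\varphi$ with
\[
b^0=(1-\delta,\ \delta-2\eta,\ 2\eta),\qquad b^1=(1-\delta,\ 0,\ \delta),\qquad b^2=(b^0+b^1)/2.
\]
Since $\max_jd_1(b^j,b^2)=\delta/2-\eta$, a unique $\varphi$ gives
\begin{equation}\label{eq:hedge}
d_1(z,z^2)\le\delta/2\qquad\text{for all }z\in Z.
\end{equation}

First construct a problem $P_\varphi$. Let $v_1,\dots,v_k$ be the vertices of $X$, which do not depend on $\varphi$. An action selects weights $t_i\ge0$ with sum one and points $\xi_i\in Q$. It places the vector $a_\omega=\sum_it_iz_\omega(\xi_i)v_i$ in market $\omega\in\Omega$. In the variables $t_i$, $t_i\xi_i$ and $a_\omega$, the actions form a polytope with a description of polynomial size, obtained by homogenizing the inequalities of $Q$.

A scenario assigns any price vector $\zeta_\omega\in\cU$ to each $a_\omega$, and price zero to the other variables. The scenario set is thus a box whenever $\cU$ is. The nominal scenario has $\zeta_\omega=\zeta^0$ for all $\omega$. With $\bar\zeta(z)=\sum_\omega z_\omega\zeta_\omega\in\cU$, the reward and the ex post optimum are
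\begin{equation}\label{eq:reward}
\sum_it_i\,r\big(v_i,\bar\zeta(z(\xi_i))\big)
\qquad\text{and}\qquad
\max_{z\in Z}r^*(\bar\zeta(z)).
\end{equation}
All rewards are at least $\ell$. The ex post optimum lies in $[r^*_-,r^*_+]$, and equals $r^*(\zeta)$ when all $\zeta_\omega=\zeta$. Hence $P_\varphi\in\cP$. The nominal reward of the action is $\mu(x)$ for $x=\sum_it_iv_i$.

Next show that i holds for every unique $\varphi$. Write $x=\sum_it_iv_i$ and take $z(\xi_i)=z^2$ for all $i$, so that the reward is $r(x,\bar\zeta(z^2))$. Suppose the opportunity is at least $s$ and is attained at $z\in Z$. By \eqref{eq:hedge}, the vector $\min(z,z^2)$ has mass at least $1-\delta/2$. Let $c^1$ be its normalization. Then there are probability vectors $c^2,c^3$ with
\[
z^2=(1-\tfrac\delta2)c^1+\tfrac\delta2c^2,\qquad z=(1-\tfrac\delta2)c^1+\tfrac\delta2c^3.
\]
The triple $\bar\zeta(c^1),\bar\zeta(c^2),\bar\zeta(c^3)$ is feasible in the definition of $G^{\delta/2}_x(s)$, and its objective value is the reward. This proves i.

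For ii, run the algorithm on $P_\varphi$, and accept $\varphi$ if $d_1(z(\xi_i),z^0)>\eta$ for some $i$ with $t_i>0$. By Lemma \ref{lem:color}, no unsatisfiable formula is accepted. Fact \ref{fact:vv} gives a unique $\varphi$ that is accepted with probability less than $\epsilon$. Let $P'=P_\varphi$, and consider an output that does not lead to acceptance, with $x=\sum_it_iv_i$.

Given $s$, take minimizers $\zeta_1,\zeta_2,\zeta_3$ in \eqref{eq:gdelta} and use them as the prices in the markets of colors $1,2,3$. The choice $z=z^1$ in \eqref{eq:reward} shows that the opportunity is at least $s$. For $t_i>0$, the color masses of $z(\xi_i)$ are within total variation $\eta$ of $b^0$, hence within $3\eta$ of $(1-\delta,\delta,0)$. The reward is therefore at most
\[
r(x,(1-\delta)\zeta_1+\delta\zeta_2)+3\eta\Delta\le G^\delta_x(s)+\epsilon .
\]
\end{proof}

The main result follows by chaining Theorem \ref{thm:half} across all scales of $\delta$. For $\rho\in[0,1]$, let $\cU_\rho=\zeta^0+\rho(\cU-\zeta^0)$ be the uncertainty set shrunk toward the nominal scenario.

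\begin{thm}\label{thm:main}
A guarantee criterion $\Phi$ is tractable on $\cP$ if and only if every problem in $\cP$ satisfies
\begin{equation}\label{eq:flat}
\sup_{x\in X}\Phi(G_x,\mu(x))=\max_{x\in X}\Phi(w(x),\mu(x)).
\end{equation}
In that case, every problem with a nominal scenario has a $\Phi$-optimal action that is a maximin action over $\cU_\rho$ for some $\rho\in[0,1]$.
\end{thm}

\begin{proof}
Suppose $\Phi$ is tractable. Fix a problem and put
\[
V(\delta)=\sup_{x\in X}\Phi(G^\delta_x,\mu(x)).
\]
The first step is to show that $V(\delta/2)\le V(\delta)$ for rational $\delta\in(0,1)$. For $n\ge4$, apply Theorem \ref{thm:half} with $\epsilon=1/n$ to an algorithm of accuracy $1/n$. With positive probability, its output both attains this accuracy and has the property in part ii. Together with part i, this gives a guarantee curve $G_n$ and an $x_n\in X$ such that
\[
\Phi(G_n,\mu(x_n))\ge V(\delta/2)-1/n,\qquad G_n\le G^\delta_{x_n}+1/n.
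\]
The curves $G_n$ are monotone and uniformly bounded. By Helly's selection theorem and compactness of $X$, a subsequence has $G_n\to G$ pointwise and $x_n\to\bar x$. Then $G\le G^\delta_{\bar x}$, and the two axioms give
\[
V(\delta/2)\le\Phi(G,\mu(\bar x))\le V(\delta).
\]

Iteration yields $V(\delta)\ge\Phi(G_x^{\delta/2^k},\mu(x))$ for all $x$ and $k$. Letting $k\to\infty$ and using \eqref{eq:ends},
\[
V(\delta)\ge\sup_{x\in X}\Phi(G_x,\mu(x)).
\]
Now take rational $\delta_n\uparrow1$ and actions $x_n$ that attain $V(\delta_n)$ within $1/n$. Along a subsequence $x_n\to\bar x$, and then $G^{\delta_n}_{x_n}\to w(\bar x)$ by \eqref{eq:ends}. The left side of \eqref{eq:flat} is thus at most $\Phi(w(\bar x),\mu(\bar x))$. The reverse inequality in \eqref{eq:flat} follows from $G_x\ge w(x)$.

Conversely, suppose \eqref{eq:flat} always holds. Restricted to constant curves, $\Phi(a,b)$ is uniformly continuous on $[\ell,r^*_-]\times[\ell,r^*_0]$. Fix a finite rational grid such that rounding down to it loses at most $\epsilon$, and list its points in decreasing order of $\Phi$. The list does not depend on the input. Use linear programming to find the first point $(a,b)$ for which some $x$ has $w(x)\ge a$ and $\mu(x)\ge b$. By monotonicity and \eqref{eq:flat}, this $x$ is $\epsilon$-optimal.

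Finally, among the maximizers on the right of \eqref{eq:flat}, choose $\hat x$ with the largest $w+\mu$. It is $\Phi$-optimal, and it is Pareto efficient for $(w,\mu)$. Since $w$ is concave, the set
\[
\{(a,b):a\le w(x),\ b\le\mu(x)\text{ for some }x\in X\}
\]
is convex. At $(w(\hat x),\mu(\hat x))$ it has a supporting line with a nonnegative normal $(\rho,1-\rho)$. Hence $\hat x$ maximizes $\rho w(x)+(1-\rho)\mu(x)=\min_{\zeta\in\cU_\rho}r(x,\zeta)$.
\end{proof}

The scores $\rho w+(1-\rho)\mu$ are those of \citet{hl}, and each is optimized by one linear program. By Theorem \ref{thm:main}, their solutions contain an optimum for every tractable guarantee criterion. Without a nominal scenario, only maximin remains.

\begin{cor}\label{cor:maximin}
For a guarantee criterion $\Phi(G)$ that uses no nominal scenario, the following are equivalent:

i. $\Phi$ is tractable on $\cP_{\rm box}$.

ii. $\Phi(\iota)=\Phi(r^*_-)$.

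iii. In every problem in $\cP_{\rm poly}$, every maximin action is $\Phi$-optimal.
\end{cor}

\begin{proof}
Given i, apply \eqref{eq:flat} to $X=\{1\}$ and $\cU=[r^*_-,r^*_+]$ to obtain ii. Given ii, any action $x$ and any maximin action $\hat x$ satisfy $\Phi(G_x)\le\Phi(\iota)=\Phi(r^*_-)\le\Phi(G_{\hat x})$, which is iii. Given iii, one linear program finds an optimal action.
\end{proof}

Condition ii says that the criterion is indifferent between capturing every opportunity and securing only the maximin value. It is easy to test.

\begin{cor}\label{cor:arm}
On $\cP_{\rm box}$, ARM is tractable if and only if $\beta\le0$. Neither the competitive ratio nor the OPG criterion is tractable.
\end{cor}

\begin{proof}
The difference $\Phi(\iota)-\Phi(r^*_-)$ equals $\min(\beta,1)(r^*_+-r^*_-)$ for ARM with $\beta>0$. It equals $1-r^*_-/r^*_+$ for the competitive ratio and $\ddot r-r^*_-$ for OPG. All three are positive. For $\beta\le0$, a scenario minimizing $r^*$ shows that the left side of \eqref{eq:arm} is at most $(1-\beta)r^*_-$, and every maximin action attains this bound.
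\end{proof}

\subsection{General Criteria.}

The Hurwicz criterion also values the best outcome, so it is not a guarantee criterion. To cover such criteria, suppose no nominal scenario is supplied and consider the whole outcome set
\[
O(x)=\{(r^*(\zeta),r(x,\zeta)):\zeta\in\cU\}.
\]
A {\em general criterion} scores $x$ by $\Psi(O(x))$. Here $\Psi$ is defined on the compact subsets of $\{(s,v):v\le s\}$ whose projection on the first coordinate is $[r^*_-,r^*_+]$. It is assumed continuous in the Hausdorff distance. It is also assumed monotone: $\Psi(O)\ge\Psi(O')$ whenever, at every $s$, the lowest and highest points of $O$ are at least as high as the respective points of $O'$.

\begin{thm}\label{thm:general}
i. For every algorithm and $\epsilon>0$, some problem in $\cP_{\rm poly}$ has rewards in $[r^*_-,r^*_+]$ and an action $x^*$ such that, with probability at least $1-\epsilon$, the returned action $x$ satisfies
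\[
r(x,\zeta)\le r^*_-+\epsilon\quad\text{and}\quad r(x^*,\zeta)\ge r^*(\zeta)-\epsilon
\qquad\text{for all }\zeta\in\cU.
\]

ii. A general criterion is tractable on $\cP_{\rm poly}$ if and only if every maximin action is optimal for it in every problem in $\cP_{\rm poly}$.
\end{thm}

\begin{proof}
i. Apply Lemma \ref{lem:vertex} with a positive rational $\eta\le\epsilon/(r^*_+-r^*_-)$, and define
\[
B(y,y')=\sum_A\theta_A\sum_uy_A(u)y'_A(u)\in[0,1].
\]
Let the action be $y\in Y$, the scenario $y'\in Y$, and the reward $r^*_-+(r^*_+-r^*_-)B(y,y')$. To put this in the form of Section \ref{sec:form}, write the reward as $r^*_-+y^\top Ly'$ and use $x=(1,y,0)$ and $\zeta=(r^*_-,Ly',y')$.

If $\varphi$ is unsatisfiable, the Cauchy--Schwarz inequality gives $B\le\eta$ everywhere. If $\varphi$ is unique, then $B(\cdot,0)=0$ and $B(y^*,y^*)=1$, so the problem is in $\cP_{\rm poly}$. Applying the same inequality to the terms with $u\ne\sigma_A$ gives
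\[
B(y,y')\le\sum_A\theta_Ay'_A(\sigma_A)+\eta=B(y^*,y')+\eta .
\]
Thus $y^*$ serves as $x^*$. Accept $\varphi$ if the returned $y$ has $\max_{y'\in Y}B(y,y')>\eta$, which is decided by a linear program. No unsatisfiable formula is accepted, and Fact \ref{fact:vv} gives the required problem.

ii. Sufficiency is clear. For necessity, apply i with $\epsilon=1/n$ to an algorithm of accuracy $1/n$, where $n\ge4$. Select an output that attains this accuracy and satisfies i. As $n\to\infty$, its outcome set converges to the horizontal segment $O_0$ at height $r^*_-$, while $O(x^*)$ converges to the graph $O_1$ of $\iota$. Hence $\Psi(O_1)\le\Psi(O_0)$. In any problem, monotonicity then gives
\[
\Psi(O(x))\le\Psi(O_1)\le\Psi(O_0)\le\Psi(O(\hat x))
\]
for every action $x$ and every maximin action $\hat x$.
\end{proof}

Part i refers to no criterion, so it applies to every efficient method of choosing an action. Part ii excludes the Hurwicz criterion whenever the best outcome has positive weight. Part ii does not extend to boxes. There the midpoint acts as a nominal scenario, and the Hurwicz criterion with weight at least $1/2$ on the worst outcome is maximin over a shrunken box.

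\section{One-way Trading.}\label{sec:trade}

The preceding results say which criteria are hard. For one-way trading, the size of the loss can be determined as well. The unconstrained problem is solved by \citet{elyaniv} for the competitive ratio and by \citet{lan} for ARM. Here the sales must also obey linear side constraints.

\subsection{Problem Formulation.}

One unit is sold over $T$ periods at prices $p\in[m,M]^T$, where $0<m<M$ are fixed rationals. A policy $\pi$ chooses the sale $x_t$ after seeing $p_1,\dots,p_t$. The sales vector must belong to a given polytope $X\subseteq\{x\ge0:\sum_tx_t=1\}$, and the revenue is $r(x,p)=p^\top x$. The guarantee curve of a policy is
\[
G_\pi(s)=\inf\{r(\pi(p),p):r^*(p)\ge s\},\qquad s\in[m,M].
\]
A {\em trading algorithm} receives $X$ and executes a feasible policy in polynomial time, possibly with random bits.

A problem is {\em $(\beta,D)$-hedgeable} if some fixed schedule $x^*\in X$ has the ARM guarantee
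\begin{equation}\label{eq:promise}
r(x^*,p)\ge\beta r^*(p)-D\qquad\text{for all }p\in[m,M]^T.
\end{equation}
Constant price paths force $D\ge D_0=\max\{(\beta-1)m,(\beta-1)M\}$. The question is how much of \eqref{eq:promise} a trading algorithm can recover.

\subsection{Analytic Solution.}

\begin{thm}\label{thm:trade}
Let $\beta>0$ and $D>D_0$ be rational, and put
\[
R=\min\Big\{M-m,\ \frac{2D+(1-\beta)(m+M)}{\beta}\Big\}.
\]

i. On every $(\beta,D)$-hedgeable problem, every policy has $G_\pi(s)\ge\max\{m,s-R\}$ for all $s$.

ii. For every trading algorithm and $\epsilon>0$, there is a $(\beta,D)$-hedgeable problem on which, with probability at least $1-\epsilon$, its policy has $G_\pi(s)\le\max\{m,s-R\}+\epsilon$ for all $s$.
\end{thm}

The proof is in \ref{app:trade}. Part i adapts the reflection argument for the midpoint approximation \citep{kz06,conde}. Part ii shows that no efficient trader can promise more than an arbitrary feasible policy, at any level of opportunity.

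The curve $\max\{m,s-R\}$ has $\beta$-adjusted regret $D_0+\min(\beta,1)R$. At $\beta=1$ this is $\min\{M-m,2D\}$, the familiar factor two. For $\beta\ne1$, as $D\downarrow D_0$,
\[
R\to\min\{1,|1-\beta|/\beta\}(M-m)>0,
\]
so the excess of the regret over $D_0$ cannot be approximated within any constant factor. Thus ARM with $\beta>0$ shares the intractability of minimax regret, in line with the conjecture of \citet{lan}. Its approximability relative to the best schedule, however, is worse for every $\beta\ne1$.

\begin{cor}\label{cor:ratio}
Let $\gamma\in(0,1)$ be rational. On problems in which some fixed schedule has competitive ratio at least $\gamma$, every policy has competitive ratio at least
\[
\underline\gamma=\max\Big\{\frac mM,\ \frac{\gamma m}{m+(1-\gamma)M}\Big\},
\]
and no trading algorithm guarantees $\underline\gamma+\epsilon$ for any $\epsilon>0$.
\end{cor}

\begin{proof}
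These are the $(\gamma,0)$-hedgeable problems. Apply Theorem \ref{thm:trade} and note that $\min_s\max\{m,s-R\}/s=m/(m+R)=\underline\gamma$.
\end{proof}

On the price range $[60,120]$ used by \citet{lan}, an attainable ratio of $0.75$ falls to the trivial $0.5$. On $[1,100]$, an attainable ratio of $0.9$ falls below $0.082$.

\section{Conclusion.}\label{sec:conc}

Unless NP $=$ RP, a tractable criterion that is continuous and monotone in performance guarantees cannot prefer any action to a maximin action. A forecast of the opportunity level does not change this, since it is only a parameter of the criterion. A nominal scenario does help, and what it makes possible is already obtained by shrinking the uncertainty set toward it. Preservation of convexity, which ARM has, is therefore not sufficient for tractable control of conservatism.

These are worst-case results for general linear programs. They do not affect problems with few scenarios or with special structure, such as unconstrained one-way trading. The characterizations also leave out discontinuous tie-breaking rules, such as the Pareto refinement of \citet{iancu}, and methods that use the coordinates of a scenario, such as uncertainty budgets. A natural next question is which constraint structures admit tractable adaptation to opportunities.

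\appendix

\section{Proof of Lemma \ref{lem:vertex}}\label{app:vertex}

\begin{proof}
Take the tests of Fact \ref{fact:pcp}. Let $C=1+q/\alpha$, and fix $K$ with $H_K=\sum_{k=1}^K1/k\ge C/\epsilon$. A point of $Y$ has a nonnegative vector $y_A$ on $\{0,1\}^A$ for every set $A$ of at most $K+q$ positions, subject to three conditions:
\begin{itemize}
\item The vector $y_{A'}$ is the marginal of $y_A$ whenever $A'\subset A$.
\item The common total mass $|y|$ is at most one.
\item If a test reads the set $S$, then $y_S$ vanishes on the assignments that fail it.
\end{itemize}
This polytope has polynomial size and contains $0$. If $\varphi$ is unique, the unit masses at the restrictions of $\sigma$ form a point $y^*\in Y$.

Draw independent uniform positions $i_1,\dots,i_K$, and let $A_k=\{i_1,\dots,i_k\}$ with $A_0=\emptyset$. Let $\theta$ be the distribution of $A_k$ when $k\in\{1,\dots,K\}$ is chosen independently with probability $1/(kH_K)$. Fix $y\in Y$ and put
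\[
c_k=\E\sum_uy_{A_k}(u)^2,\qquad\text{so that }c_0\le1.
\]
Let $g_k=c_k$ if $\varphi$ is unsatisfiable, and $g_k=\E\sum_{u\ne\sigma_{A_k}}y_{A_k}(u)^2$ if $\varphi$ is unique. It suffices to prove
\begin{equation}\label{eq:key}
g_k\le Ck(c_{k-1}-c_k),\qquad k=1,\dots,K.
\end{equation}
Indeed, the quantity in the lemma is $\sum_kg_k/(kH_K)$, and \eqref{eq:key} bounds it by $C(c_0-c_K)/H_K\le\epsilon$.

Consider $|A|<K$ and $u$ with $y_A(u)>0$. Conditioning $y_{A\cup S}$ on $u$ gives a probability distribution on $\{0,1\}^S$ for each $|S|\le q$. These distributions have consistent marginals and give no mass to failing assignments. Let $a_i$ be the conditional probability that bit $i$ is one, and put
\[
\nu(A,u)=\frac1N\sum_{i=1}^N2a_i(1-a_i).
\]
Adding position $i$ to $A$ splits the mass $y_A(u)$ in proportions $a_i$ and $1-a_i$. This is also true for $i\in A$, where $a_i\in\{0,1\}$. Hence
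\begin{equation}\label{eq:drop}
c_{k-1}-c_k=\E\sum_uy_{A_{k-1}}(u)^2\,\nu(A_{k-1},u),
\end{equation}
where terms of zero mass are omitted.

Form a string $\hat u$ by giving each bit its more likely conditional value. Bit $i$ differs from $\hat u_i$ with conditional probability $\min(a_i,1-a_i)\le2a_i(1-a_i)$. If $\hat u$ fails a test that reads $S$, then $\hat u_S$ has conditional probability zero. The union bound then gives $1\le\sum_{i\in S}2a_i(1-a_i)$. Each position is read by at most a fraction $q/N$ of the tests, so $\hat u$ fails at most a fraction $q\nu(A,u)$ of them.

If $\varphi$ is unsatisfiable, it follows that $\alpha\le q\nu(A,u)$, and so $1\le C\nu(A,u)$. By \eqref{eq:drop}, $c_k\le c_{k-1}\le C(c_{k-1}-c_k)$, which implies \eqref{eq:key}.

If $\varphi$ is unique, it follows that $\hat u$ differs from $\sigma$ in at most a fraction $q\nu(A,u)/\alpha$ of positions. Let $e_i(A,u)$ be the conditional probability that bit $i$ differs from $\sigma_i$. Comparing each bit first with $\hat u_i$ gives
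\begin{equation}\label{eq:error}
\frac1N\sum_ie_i(A,u)\le\nu(A,u)+\frac q\alpha\nu(A,u)=C\nu(A,u).
\end{equation}
An assignment $u\ne\sigma_{A_k}$ differs from $\sigma$ at one of $i_1,\dots,i_k$. These indices are exchangeable, so
\begin{align*}
g_k&\le k\,\E\sum_{u:\ u_{i_k}\ne\sigma_{i_k}}y_{A_k}(u)^2\\
&=k\,\E\sum_uy_{A_{k-1}}(u)^2\,\frac1N\sum_ie_i(A_{k-1},u)^2\\
&\le Ck(c_{k-1}-c_k).
\end{align*}
The last step uses $e_i^2\le e_i$, then \eqref{eq:error} and \eqref{eq:drop}. This proves \eqref{eq:key}.
\end{proof}

\section{Proof of Theorem \ref{thm:trade}}\label{app:trade}

\begin{proof}
i. Take $x\in X$ and a price path $p$, and let $p'_t=m+M-p_t$. Every schedule earns $m+M$ on the two paths together, so $r^*(p')\ge m+M-r(x,p)$. Adding \eqref{eq:promise} at $p$ and at $p'$ gives
\[
m+M\ge\beta\big(r^*(p)+m+M-r(x,p)\big)-2D.
\]
Together with $r(x,p)\ge m$ and $r^*(p)\le M$, this yields $r(x,p)\ge\max\{m,r^*(p)-R\}$. Apply it with $x=\pi(p)$.

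ii. Rescale prices and revenues to $[0,1]$. This replaces $D$ by $(D+(1-\beta)m)/(M-m)$ and $R$ by $R/(M-m)$. Since $\epsilon$ is arbitrary, it is enough to treat $m=0$ and $M=1$. Then
\[
D>\max\{0,\beta-1\},\qquad R=\min\{1,(2D+1-\beta)/\beta\},
\]
which imply $R>0$ and $\beta(1-R)<1$. Choose a rational $\delta\in(0,R)$ with $\delta>R-\epsilon/2$ and $\beta(1-\delta)<1$. Put
\[
e=\frac{1-\beta(1-\delta)}2,\qquad D'=\max\{0,\ \beta-1,\ \beta\delta-e\}.
\]
As $\delta<R$, there is $\beta\delta-e=(\beta\delta+\beta-1)/2<D$, and hence $D'<D$. Choose a rational $\eta\in(0,\delta)$ with $D'+3\beta\eta\le D$ and $3\eta\le\epsilon/2$. Apply Lemma \ref{lem:color} with
\[
b^0=(1-\delta,\ \delta-\eta,\ \eta),\qquad b^1=(1-\delta,\ 0,\ \delta),\qquad b^2=(\beta(1-\delta),\ e,\ e).
\]
Directly, $d_\beta(b^1,b^2)=(\beta\delta-e)_+$ and $d_\beta(b^2,b^2)=(\beta-1)_+$, while $d_\beta(b^0,b^2)\le(\beta\delta-e)_++\beta\eta$. For a unique $\varphi$, it follows that $d_\beta(z,z^2)\le D'+2\beta\eta$ for all $z\in Z$.

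Let $T=2n+|\Omega|$, and let $X$ consist of the schedules
\[
x(\xi)=\Big(\frac\eta n\,\xi,\ \ \frac\eta n(\mathbf 1-\xi),\ \ (1-\eta)z(\xi)\Big),\qquad\xi\in Q.
\]
Each sells one unit. The first block determines $\xi$, so $X$ has a linear description of polynomial size. For a unique $\varphi$, take $x^*=x(\xi^*)$ with $z(\xi^*)=z^2$. Then
\[
\max_{p\in[0,1]^T}\{\beta r^*(p)-r(x^*,p)\}=\max_{\xi\in Q}d_\beta(x(\xi),x^*)\le\beta\eta+D'+2\beta\eta\le D,
\]
so the problem is $(\beta,D)$-hedgeable.

Run the trading algorithm with price one in the first $2n$ periods. Its sales determine a point $\xi\in Q$, and thereby all later sales. Accept $\varphi$ if $d_1(z(\xi),z^0)>\eta$. No unsatisfiable formula is accepted. By Fact \ref{fact:vv}, there is a unique $\varphi$ for which $d_1(z(\xi),z^0)\le\eta$ with probability at least $1-\epsilon$.

For this formula and any $s\in[0,1]$, continue the path with prices
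\[
\frac{(s-\delta)_+}{1-\delta},\qquad0,\qquad1
\]
in the periods of colors $1,2,3$. A schedule with last block $(1-\eta)z^1$ earns $\eta+(1-\eta)\max\{s,\delta\}\ge s$, so the opportunity is at least $s$. The average of the later prices under $z^0$ is $(s-\delta)_++\eta$. Whenever $d_1(z(\xi),z^0)\le\eta$, the trader therefore earns at most
\[
(s-\delta)_++3\eta\le(s-R)_++\epsilon ,
\]
which is the required bound on $G_\pi(s)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Angelopoulos et al.(2024)]{angelopoulos}
Angelopoulos, S., D\"urr, C., Elenter, A., and Lefki, Y. (2024). Overcoming brittleness in Pareto-optimal learning-augmented algorithms. In {\em Advances in Neural Information Processing Systems 37}.

\bibitem[Anunrojwong et al.(2024)]{anunrojwong}
Anunrojwong, J., Balseiro, S. R., and Besbes, O. (2024). The best of many robustness criteria in decision making: Formulation and application to robust pricing. arXiv:2403.12260.

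\bibitem[Averbakh(2005)]{averbakh}
Averbakh, I. (2005). Computing and minimizing the relative regret in combinatorial optimization with interval data. {\em Discrete Optimization}, 2:273--287.

\bibitem[Averbakh and Lebedev(2005)]{lebedev}
Averbakh, I. and Lebedev, V. (2005). On the complexity of minmax regret linear programming. {\em European Journal of Operational Research}, 160:227--231.

\bibitem[Barak et al.(2011)]{brs}
Barak, B., Raghavendra, P., and Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. In {\em Proceedings of FOCS 2011}.

\bibitem[Bellare and Rogaway(1995)]{br}
Bellare, M. and Rogaway, P. (1995). The complexity of approximating a nonlinear program. {\em Mathematical Programming}, 69:429--441.

\bibitem[Ben-Tal and Nemirovski(1999)]{bental}
Ben-Tal, A. and Nemirovski, A. (1999). Robust solutions of uncertain linear programs. {\em Operations Research Letters}, 25:1--13.

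\bibitem[Bertsimas and Sim(2004)]{bertsimas}
Bertsimas, D. and Sim, M. (2004). The price of robustness. {\em Operations Research}, 52:35--53.

\bibitem[Brafman and Tennenholtz(2000)]{brafman}
Brafman, R. I. and Tennenholtz, M. (2000). An axiomatic treatment of three qualitative decision criteria. {\em Journal of the ACM}, 47:452--482.

\bibitem[Camara(2022)]{camara}
Camara, M. K. (2022). Computationally tractable choice. In {\em Proceedings of the 23rd ACM Conference on Economics and Computation}.

\bibitem[Conde(2010)]{conde}
Conde, E. (2010). A 2-approximation for minmax regret problems via a mid-point scenario optimal solution. {\em Operations Research Letters}, 38:326--327.

\bibitem[Dinur et al.(2019)]{dgg}
Dinur, I., Goldreich, O., and Gur, T. (2019). Every set in P is strongly testable under a suitable encoding. In {\em Proceedings of ITCS 2019}.

\bibitem[El-Yaniv et al.(2001)]{elyaniv}
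El-Yaniv, R., Fiat, A., Karp, R. M., and Turpin, G. (2001). Optimal search and one-way trading online algorithms. {\em Algorithmica}, 30:101--139.

\bibitem[Hodges and Lehmann(1952)]{hl}
Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. {\em Annals of Mathematical Statistics}, 23:396--407.

\bibitem[Hurwicz(1951)]{hurwicz}
Hurwicz, L. (1951). Optimality criteria for decision making under ignorance. Cowles Commission Discussion Paper, Statistics 370.

\bibitem[Iancu and Trichakis(2014)]{iancu}
Iancu, D. A. and Trichakis, N. (2014). Pareto efficiency in robust optimization. {\em Management Science}, 60:130--147.

\bibitem[Kasperski and Zieli\'nski(2006)]{kz06}
Kasperski, A. and Zieli\'nski, P. (2006). An approximation algorithm for interval data minmax regret combinatorial optimization problems. {\em Information Processing Letters}, 97:177--180.

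\bibitem[Kasperski and Zieli\'nski(2026)]{kz26}
Kasperski, A. and Zieli\'nski, P. (2026). Inapproximability of minmax regret optimization problems with interval costs. arXiv:2612.24935.

\bibitem[Lan(2021)]{lan}
Lan, Y. (2021). Mitigate overconservatism for robust optimization by adapting to opportunities. arXiv:2105.05536.

\bibitem[Milnor(1954)]{milnor}
Milnor, J. (1954). Games against nature. In {\em Decision Processes}. Wiley.

\bibitem[Paradise(2020)]{paradise}
Paradise, O. (2020). Smooth and strong PCPs. In {\em Proceedings of ITCS 2020}, LIPIcs 151, pages 2:1--2:41.

\bibitem[Savage(1951)]{savage}
Savage, L. J. (1951). The theory of statistical decision. {\em Journal of the American Statistical Association}, 46:55--67.

\bibitem[Sherali and Adams(1990)]{sa}
Sherali, H. D. and Adams, W. P. (1990). A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. {\em SIAM Journal on Discrete Mathematics}, 3:411--430.

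\bibitem[Soyster(1973)]{soyster}
Soyster, A. L. (1973). Convex programming with set-inclusive constraints and applications to inexact linear programming. {\em Operations Research}, 21:1154--1157.

\bibitem[Valiant and Vazirani(1986)]{vv}
Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. {\em Theoretical Computer Science}, 47:85--93.

\bibitem[Wald(1950)]{wald}
Wald, A. (1950). {\em Statistical Decision Functions}. Wiley.

\end{thebibliography}
\end{document}
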